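# Theorems on Nonadditive Data: On the Uniqueness of NMF under an Unknown Mixing Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative matrix factorization (NMF) with two or more components can be unique only if its factors have zeros. We show that this restriction is caused by exact additivity. Let the $r$ rank-one components be combined entrywise by an unknown law that is real analytic, increases near the origin, and fades to zero only when all components do. For rows and columns ranging over sets of positive measure, we find every other factorization, under every such law with at most $r$ components. Apart from permutation, scales and exponents, the only ambiguity is the usual linear one, inside groups of components that enter through a sum of powers. If no two components enter in this way, the data determine both the factors and the law, and no zeros are needed. For an analytic family of laws with $D$ parameters, the classification holds for almost all positive factors with at least $2r^2+3r+D+1$ rows and columns. Finally, when no two components add, we bound the least squares error by the spectral norm of the noise. This bound is for large random factors in a compact positive box, and for a known law or almost every law in a family.

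## 1. Introduction

Spectrograms and images are often explained as superpositions of a few nonnegative sources. NMF [1] does this by writing a data matrix as $\mathbf R=\mathbf{WH}$, with $\mathbf W\in\mathbb R_+^{n\times r}$ and $\mathbf H\in\mathbb R_+^{r\times m}$. The model says that source $k$ has strength $W_{ik}H_{kj}$ in entry $(i,j)$, and that the strengths add. The second statement is often only approximate, since objects hide each other and sounds interfere. A more general model is

$$R_{ij}=\Phi(W_{i1}H_{1j},\dots,W_{ir}H_{rj}),\tag{1}$$

where the *mixing law* $\Phi$ may be unknown. We ask when $\mathbf R$ determines $\mathbf W$, $\mathbf H$ and $\Phi$.

For the additive law, Donoho and Stodden [2] gave a sufficient condition for uniqueness. Laurberg et al. [3] weakened it, and proved that both factors must be boundary close. In particular, strictly positive factors are never unique when $r\ge2$. Later results based on scattering [4], volume [5] and rigidity [6] also need zeros.

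In [3], overlap and interference are treated as noise. That paper also asks for a theory of the entrywise nonlinear functions that could reduce such noise. We will see that this question and the uniqueness question have a common answer.

The closest earlier result is due to Deville [7]. He showed, under rank conditions, that a bilinear model with free coefficients for the products of sources has an essentially unique factorization. Kervazo et al. [8] gave robust algorithms for linear-quadratic models under separability. Yang et al. [9] and Lyu and Fu [10] remove unknown functions applied to the rows of a linear mixture, after which the linear ambiguity remains. These models have extra parameters in each row or column, so they are not special cases of (1). All of them prescribe how the sources interact. Here the interaction itself is unknown.

For the laws of Definition 1 below, we prove three results.

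1. If rows and columns range over sets of positive measure, the ambiguity of (1) is exactly that of ordinary NMF inside groups of sources that add (Theorem 2). A symmetric law is therefore either a function of $\sum_k\theta_k^p$, where $\theta_k$ are the strengths, or it makes the factorization unique.
2. For laws in an analytic family with $D$ parameters, $O(r^2+D)$ generic rows and columns suffice (Theorem 3).
3. If no two sources add, and the law is known or generic in its family, least squares recovers random factors in a compact positive box. Under independent noise with bounded fourth moments, the rate is $n^{-1/2}+m^{-1/2}$ (Theorems 4 and 5).

Additivity thus plays the part that Gaussianity plays in independent component analysis [11].

The method is to compute all infinitesimal motions of a factorization, which were studied for the additive law in [6]. Two ideas come from complex geometry. Decomposing a symmetry algebra under coordinate scalings follows Sunada's work on Reinhardt domains [12]. Comparing representations through commuting vector fields follows Fels and Kaup [13]. We use no theorem from those two papers.

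Section 2 contains the definitions, and Section 3 determines the motions. Sections 4 and 5 treat uniqueness for infinite and finite matrices. Sections 6 and 7 treat noise, and Sections 8 and 9 close the paper. The longer proofs are in the Appendix.

## 2. Fundamentals

We write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. The entrywise product is $\circ$, and exponentials and logarithms of vectors are entrywise. The standard basis vectors are $\mathbf e^k$, and $a\cdot b=\sum_k a_kb_k$, also for complex vectors. Row $i$ of $\mathbf W$ is $w^i$, column $j$ of $\mathbf H$ is $h^j$, and the array (1) is $\Phi[\mathbf W,\mathbf H]$.

An *open face* of $\mathbb R_+^r$ is the set of vectors with a given support. *Null* means of Lebesgue measure zero. We often use that a nonzero analytic function on a connected open set has a null zero set.

**Definition 1.** A *mixing law* of order $r$ is a continuous map $\Phi=(\Phi_1,\dots,\Phi_d):\mathbb R_+^r\to\mathbb R^d$ that is real analytic on each open face, has $\Phi(0)=0$, and satisfies the following.

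* **(A)** For some $\varepsilon>0$, $\Phi_1$ is strictly increasing in each variable on $[0,\varepsilon]^r$.
* **(B)** If $g\in\mathbb R^r$ and $\Phi(\theta\circ e^{sg})\to0$ as $s\to\infty$ for every $\theta\in\mathbb R_{++}^r$, then all entries of $g$ are negative.

Condition (A) says that every weak source is noticed. Condition (B) says that the mixture fades out only if all sources do. Vector values let us use several statistics of a random observation.

Given (A), condition (B) holds in two common cases.

* If $\Phi_1$ is nondecreasing in each variable and $g_k\geq0$, then $\Phi_1(\theta\circ e^{sg})\ge\Phi_1(\theta_k\mathbf e^k)>0$.
* If $\Phi_1$ is a polynomial, fading for all $\theta$ forces each monomial to fade, and by (A) a pure power of every $\theta_k$ occurs.

We mostly work with $x=\log w$, $y=\log h$ and

$$F(z)=\Phi(e^z),\qquad\text{so that}\quad\Phi(w\circ h)=F(x+y).$$

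We write $\partial_k=\partial/\partial z_k$. By (B) and continuity,

$$\{g: F(z+sg)\to0\text{ for all }z\}=-\mathbb R_{++}^r.\tag{2}$$

An unknown law cannot fix the units in which a source is measured. This leads to the next definition.

**Definition 2.** A model $(\Phi',\mathbf W',\mathbf H')$ is a *recalibration* of $(\Phi,\mathbf W,\mathbf H)$ if, after a permutation of its sources, there are positive $b_k,c_k,\gamma_k$ with

$$W_{ik}=b_k(W'_{ik})^{\gamma_k},\qquad H_{kj}=c_k(H'_{kj})^{\gamma_k},\qquad \Phi'(\theta)=\Phi\big((b_kc_k\theta_k^{\gamma_k})_k\big).$$

A factorization of order $r$ is *unique* if every model of order at most $r$ with the same data is a recalibration of it.

If $\Phi_1$ and $\Phi_1'$ have finite nonzero slopes at the origin along every axis, then all $\gamma_k=1$. Only the familiar permutation and scaling then remain.

**Definition 3.** Two sources $i\ne j$ *add* if $\Phi$ depends on $(\theta_i,\theta_j)$ only through $\theta_i^p/p+c\,\theta_j^q/q$ for some $p,q,c>0$. Equivalently,

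$$\partial_jF=c\,e^{qz_j-pz_i}\,\partial_iF.\tag{3}$$

**Example 1.** For $0<\mu\le1$, overlapping pictures can be described by

$$\Phi(\theta)=\frac1\mu\Big(1-\prod_k(1-\mu\theta_k)\Big).$$

Where two binary pictures overlap, this subtracts $\mu$ from their sum. That is the model error studied in [3, Example 4]. The ratio of the derivatives in $\theta_j$ and $\theta_i$ is $(1-\mu\theta_i)/(1-\mu\theta_j)$, which is not a product of powers. Hence no two sources add, however small $\mu$ is.

Two standard tools will be needed.

**Lemma 1** (see [14]). *A nonnegative matrix with a nonnegative inverse is a scaled permutation.*

Call an analytic submanifold of a Euclidean space *regular* if every coordinate projection has constant rank on it. A set of coordinates is *free* on it if the projection onto them is a submersion.

**Lemma 2.** *(a) The common zero set of any family of analytic functions on an open set is a countable union of regular manifolds.*

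*(b) Fixing the value of one coordinate on a regular manifold gives a regular manifold. A free set stays free after deletion of at most one element. If the fixed coordinate belongs to the set, it is the one to delete.*

A proof is included in the Appendix. If a set of coordinates is not free on a regular manifold, the projection onto them has a null image.

## 3. Motions and the Mixing Law

The behavior of a law near the coordinate axes restricts the differential equations that it can satisfy.

**Lemma 3.** *Let $\Phi$ be a mixing law.*

*(a) The functions $\partial_1F_1,\dots,\partial_rF_1$ are linearly independent. Hence the gradients of $F_1$ at the points of any non-null set span $\mathbb R^r$.*

*(b) If $(\mathbf Mz+c)\cdot\nabla F(z)\equiv0$ for a matrix $\mathbf M$ and a vector $c$, then $\mathbf M=0$ and $c=0$.*

*(c) Let $\lambda,a,b\in\mathbb C^r$, with $\lambda\ne0$ and $(a,b)\neq0$, satisfy*

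$$e^{\lambda\cdot z}\,a\cdot\nabla F(z)\equiv b\cdot\nabla F(z).\tag{4}$$

*Then there are $i\ne j$ and $p,q>0$ with*

$$a=a_i\mathbf e^i,\qquad b=b_j\mathbf e^j,\qquad a_i/b_j>0,\qquad\lambda=q\mathbf e^j-p\mathbf e^i.$$

*In particular, $i$ and $j$ add, and $(\lambda\cdot a)/(\lambda\cdot b)<0$.*

The proof is in the Appendix. By part (a), the constants in (3) are unique.

**Lemma 4.** *The sources split into blocks such that two sources add exactly when they lie in the same block. After a recalibration,*

$$\Phi(\theta)=G\Big(\big(\textstyle\sum_{k\in B}\theta_k\big)_{B}\Big),\tag{5}$$

*where $B$ runs through the blocks and $G$ is analytic for positive arguments.*

*Proof.* Suppose that $i$ adds with $j$, with exponents $p,q$, and with $k\neq j$, with exponents $p',q'$. Eliminating $\partial_iF$ gives

$$\partial_kF=c''e^{q'z_k-qz_j+(p-p')z_i}\partial_jF.$$

By Lemma 3(c), $p=p'$, and $j$ and $k$ add. This gives the blocks.

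Fix $i$ in a block with at least two elements. For all $j$ in that block we now have $\partial_jF=c_je^{p_jz_j-p_iz_i}\partial_iF$, where $c_i=1$. In the variables $c_j\theta_j^{p_j}/p_j$, the partial derivatives of $\Phi$ within the block are equal. So $\Phi$ is constant on each convex set on which all block sums are fixed. The function $G$ is obtained by dividing each sum equally within its block. □

We call a law of the form (5) *normalized*. A law in which no two sources add is already normalized. "Block diagonal" always refers to the blocks of Lemma 4.

**Definition 4.** Let $\mathcal U,\mathcal V\subset\mathbb R^r$ be connected open sets. A *motion* is an analytic vector field $(\xi(x),\eta(y))$ on $\mathcal U\times\mathcal V$ that leaves the data unchanged:

$$(\xi(x)+\eta(y))\cdot\nabla F(x+y)=0.\tag{6}$$

The motions form a Lie algebra $\mathfrak g$ under the bracket of vector fields. They are not assumed to be linear in any coordinates.

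**Theorem 1.** *In the coordinates $w,h$, the motions of a normalized law are exactly*

$$\dot w=\mathbf A^Tw,\qquad\dot h=-\mathbf Ah,\qquad \mathbf A\text{ block diagonal}.\tag{7}$$

*Proof.* The fields (7) preserve every block sum. They form a subalgebra isomorphic to the block diagonal matrices. It remains to prove $\dim\mathfrak g\le\sum_B|B|^2$.

First, $\mathfrak g$ has finite dimension. Fix $x^0\in\mathcal U$. By Lemma 3(a), there are $y^1,\dots,y^r\in\mathcal V$ such that the vectors $\nabla F_1(x^0+y^l)$ form a basis. If $\eta$ vanishes at these points, (6) gives $\xi=0$ near $x^0$, and hence on $\mathcal U$. Lemma 3(a) then gives $\eta=0$. Thus $\dim\mathfrak g\le r^2$.

The constant fields $T_k=(\mathbf e^k,-\mathbf e^k)$ are commuting motions, and

$$[T_k,(\xi,\eta)]=(\partial_k\xi,-\partial_k\eta).$$

Complexify $\mathfrak g$ and split it into the joint generalized eigenspaces $\mathfrak g_\lambda$ of the operators $\operatorname{ad}T_k$. These satisfy $[\mathfrak g_\lambda,\mathfrak g_{\lambda'}]\subset\mathfrak g_{\lambda+\lambda'}$.

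*The case $\lambda=0$.* The common kernel of the operators consists of the constant motions. By Lemma 3(a), it is the span $\mathfrak t$ of the $T_k$.

Suppose $\mathfrak g_0\ne\mathfrak t$. The commuting nilpotent operators have a common null vector in $\mathfrak g_0/\mathfrak t$. So some nonconstant motion is mapped into $\mathfrak t$ by all of them. It has the form $\xi=\mathbf Mx+c'$, $\eta=\mathbf My+c''$, with $\mathbf M\neq0$. This contradicts Lemma 3(b). Hence $\mathfrak g_0=\mathfrak t$.

*The case $\lambda\ne0$.* A nonzero $\mathfrak g_\lambda$ contains a joint eigenvector, which has the form $(e^{\lambda\cdot x}a,-e^{-\lambda\cdot y}b)$. Then (6) gives (4) on an open set, and so everywhere. By Lemma 3(c) and the normalization, $\lambda=\mathbf e^j-\mathbf e^i$ with $i,j$ in one block.

The two matrix units for this pair give, through (7), elements $E\in\mathfrak g_\lambda$ and $E'\in\mathfrak g_{-\lambda}$. Together with $T=[E,E']\in\mathfrak t$ they span a copy of $\mathfrak{sl}_2$. The only eigenvalue of $\operatorname{ad}T$ on $\mathfrak g_\lambda$ is $2$.

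In a finite-dimensional $\mathfrak{sl}_2$-module, $T$ acts diagonalizably, and the square of the lowering operator is injective on the space of weight $2$ [15, Section 7]. Thus $(\operatorname{ad}E')^2$ is injective on $\mathfrak g_\lambda$. But $\operatorname{ad}E'$ maps $\mathfrak g_\lambda$ into $\mathfrak t$, and maps $\mathfrak t$ into $\mathbb CE'$. Therefore $\dim\mathfrak g_\lambda=1$.

Altogether, $\dim\mathfrak g\le r+\sum_B|B|(|B|-1)=\sum_B|B|^2$. □

## 4. Uniqueness of R

A second factorization has its own coordinate scalings, and these must be motions of the first. This gives a local result.

**Lemma 5.** *Let $\Phi,\Phi'$ be laws of order $r$, with $\Phi$ normalized. Let $\varphi,\psi$ be analytic diffeomorphisms between connected open subsets of $\mathbb R_{++}^r$ such that*

$$\Phi(w\circ h)=\Phi'(\varphi(w)\circ\psi(h))$$

*for all $w,h$ in their domains. Then, after a recalibration of the second model, $\Phi'=\Phi$, $\varphi(w)=\mathbf Q^Tw$ and $\psi(h)=\mathbf Q^{-1}h$ for an invertible block diagonal $\mathbf Q$.*

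*Proof.* We may assume that $\Phi'$ is normalized. The map $(\varphi,\psi)$ identifies the two algebras of motions. By Theorem 1, the scalings $T'_1,\dots,T'_r$ of the second model become linearly independent, commuting, block diagonal matrices $\mathbf A_1,\dots,\mathbf A_r$.

By Theorem 1 for $\Phi'$, each $\operatorname{ad}\mathbf A_l$ is diagonalizable over $\mathbb R$ on the block diagonal matrices. So the nilpotent part of $\mathbf A_l$ is central, and hence zero. Within a block, the eigenvalues of $\mathbf A_l$ have real differences and a real sum, so they are real. Consequently a real block diagonal $\mathbf Q$ makes all $\mathbf Q^{-1}\mathbf A_l\mathbf Q$ diagonal. Their diagonals are the columns of an invertible matrix $\mathbf L$.

Put $u=\mathbf Q^Tw$ and $v=\mathbf Q^{-1}h$. Shrink the domains so that no coordinate of $u$ or $v$ vanishes. Change signs of columns of $\mathbf Q$ so that $u>0$, and let $\sigma_k$ be the sign of $v_k$.

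In the coordinates $x'=\log\varphi(w)$, $y'=\log\psi(h)$, the field $T'_l$ is $(\mathbf e^l,-\mathbf e^l)$. In the coordinates $\log u$, $\log|v|$, it is $(\mathbf L\mathbf e^l,-\mathbf L\mathbf e^l)$. Hence

$$\log u=\mathbf Lx'+c',\qquad\log|v|=\mathbf Ly'+c''.\tag{8}$$

The block sums of $w\circ h$ and $u\circ v$ agree. With $c=c'+c''$, it follows that on an open set

$$F'(z')=G\Big(\big(\textstyle\sum_{k\in B}\sigma_ke^{\zeta_k}\big)_B\Big),\qquad\zeta=\mathbf Lz'+c.\tag{9}$$

Let $i\ne j$ lie in one block. Differentiating (9) in $\zeta_i$ and $\zeta_j$ shows that $F'$ satisfies (4), locally and hence everywhere, with

$$\lambda=\mathbf L^T(\mathbf e^j-\mathbf e^i),\qquad a=\sigma_i\sigma_je^{c_j-c_i}\mathbf L^{-1}\mathbf e^i,\qquad b=\mathbf L^{-1}\mathbf e^j.$$

Here $(\lambda\cdot a)/(\lambda\cdot b)=-\sigma_i\sigma_je^{c_j-c_i}$, so Lemma 3(c) gives $\sigma_i=\sigma_j$. Block sums are positive, and therefore all $\sigma_k=1$.

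Now (9) reads $F'(z')=F(\mathbf Lz'+c)$, which extends to all $z'$ by analyticity. By (2), $\mathbf L$ maps the negative orthant onto itself. By Lemma 1 it is a scaled permutation, so (8) is a recalibration. The identities extend to the original domains by analyticity. □

The next lemma carries the local conclusion to all rows, including those with zeros. The same statement holds for columns.

**Lemma 6.** *Let $\Phi$ be normalized, let $\mathbf Q$ be invertible and block diagonal, and let $\mathcal C=\{h: h>0,\ \mathbf Q^{-1}h>0\}$. If $w,w'\in\mathbb R_+^r$ satisfy $\Phi(w\circ h)=\Phi(w'\circ\mathbf Q^{-1}h)$ for a non-null set of $h\in\mathcal C$, then $w'=\mathbf Q^Tw$.*

*Proof.* Both sides are analytic on the open convex set $\mathcal C$, so they agree on it. This set is invariant under positive scaling of each block.

Fix $h\in\mathcal C$ and a block $B$. Scale the other blocks to zero, and scale $B$ by a small positive number. By continuity, (5) and (A),

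$$\sum_{k\in B}w_kh_k=\sum_{k\in B}w'_k(\mathbf Q^{-1}h)_k.$$

This is linear in $h$ and holds on an open set, for every $B$. The claim follows. □

In the main theorem, the matrix has one row for each $w\in\mathcal W$ and one column for each $h\in\mathcal H$. These sets play the role of the sample spaces in [3]. They may be arbitrarily small and far from the boundary of the orthant.

**Theorem 2.** *Let $\Phi$ be a normalized mixing law of order $r$, and let $\mathcal W,\mathcal H\subset\mathbb R_+^r$ be non-null. Let $\Phi'$ be any mixing law of order $r'\le r$. Suppose that arbitrary maps $w\mapsto w'$ and $h\mapsto h'$ into $\mathbb R_+^{r'}$ satisfy*

$$\Phi(w\circ h)=\Phi'(w'\circ h')\qquad\text{for all }w\in\mathcal W,\ h\in\mathcal H.\tag{10}$$

*Then $r'=r$ and, after a recalibration of the second model,*

$$\Phi'=\Phi,\qquad w'=\mathbf Q^Tw,\qquad h'=\mathbf Q^{-1}h$$

*for one invertible block diagonal $\mathbf Q$ and all $w\in\mathcal W$, $h\in\mathcal H$. Conversely, every such $\mathbf Q$ that keeps the factors nonnegative gives a solution of (10).*

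*Proof.* The converse follows from (5).

By Lemma 3(a), there are positive $h^1,\dots,h^r\in\mathcal H$ such that $\Gamma(w)=(\Phi_1(w\circ h^l))_{l\le r}$ has an invertible Jacobian at one positive point. It then does so almost everywhere, and preimages of null sets under $\Gamma$ are null.

By (10), $\Gamma(w)=\Gamma'(w')$, where $\Gamma'(w')=(\Phi'_1(w'\circ h'^l))_{l\le r}$. The map $\Gamma'$ is analytic on each open face, so it sends faces of dimension less than $r$ to null sets. Hence $r'=r$, and both $w$ and $w'$ are positive on a non-null set $\mathcal W_0\subset\mathcal W$. Define $\mathcal H_0$ in the same way.

Let $\mathcal A$ be the set of all positive pairs $(w,w')$ that satisfy the equation in (10) for every $h\in\mathcal H_0$. It is a common zero set of analytic functions, and its projection contains $\mathcal W_0$. By Lemma 2(a), it contains a regular manifold on which $w$ is free. So it contains the graph of an analytic map $\varphi$ on an open set.

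Let $\mathcal B$ be the set of positive pairs $(h,h')$ that satisfy the equation with every pair in $\mathcal A$. Its projection contains $\mathcal H_0$, so it likewise contains the graph of an analytic map $\psi$.

A nonzero vector in the kernel of the Jacobian of $\varphi$ would give a nonzero vector orthogonal to $\nabla F_1(x+y)$ for an open set of $y$. Lemma 3(a) excludes this. The same holds for $\psi$, so Lemma 5 applies on smaller domains.

After the resulting recalibration, apply Lemma 6 with the graphs of $\psi$ and $\varphi$. This gives the conclusion on $\mathcal W_0$ and $\mathcal H_0$. Applying it again with $\mathcal H_0$ and $\mathcal W_0$ gives the conclusion on $\mathcal W$ and $\mathcal H$. □

**Corollary 1.** *In the setting of Theorem 2, the factorization is unique if and only if the ordinary NMF formed by each block is unique. If no two sources add, it is always unique. If $\mathcal W$ and $\mathcal H$ lie in a compact subset of $\mathbb R_{++}^r$, it is unique if and only if no two sources add.*

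*Proof.* A linear form involving two coordinates cannot equal a multiple of a power of one coordinate on a non-null set. So $\mathbf Q$ gives a recalibration exactly when it is a scaled permutation. This is automatic in blocks of size one. In the compact case, every block diagonal $\mathbf Q$ near $\mathbf I$ keeps the factors positive. □

We can now answer the exact form of the question about nonlinear functions in [3]. For a scalar law $\Phi$, call a strictly increasing $f$ *linearizing* if $f\circ\Phi$ is a mixing law and the transformed data have an exact NMF with at most $r$ components. Here $f\circ\Phi$ denotes composition.

**Corollary 2.** *Let $r\ge2$, let $\Phi$ be a scalar mixing law, and let $\mathcal W,\mathcal H$ be non-null.*

*(a) A linearizing $f$ satisfies $f(\Phi(\theta))=\sum_kc_k\theta_k^{p_k}$ with $c_k,p_k>0$. It is unique on the range of $\Phi$, up to a constant factor.*

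*(b) Suppose that $\Phi$ is symmetric in its arguments. Then either $\Phi$ is a function of $\sum_k\theta_k^p$ for some $p>0$, or the factorization is unique and no linearizing function exists.*

*Proof.* (a) Apply Theorem 2 to the normalized form of $f\circ\Phi$, with the additive law as $\Phi'$. This gives the formula. The exponents and the ratios $c_j/c_i$ are determined by $\Phi$ through (3).

(b) If one pair adds, all pairs do, with the same constants. Exchanging $i$ and $j$ in (3) gives $c^2e^{(q-p)(z_i+z_j)}\equiv1$, so $p=q$ and $c=1$. If no pair adds, use Corollary 1 and part (a). □

For the law in Example 1, then, no linearizing function removes the overlap error, but the error makes the factorization unique. The next example shows why the main assumptions are there.

**Example 2.**

* The map $\theta_1\theta_2$ violates (A), and its data reveal only $w_1w_2$ and $h_1h_2$.
* The law $\theta_1+\theta_2+\theta_1\theta_2$ gives an ordinary NMF of order three. So the restriction $r'\le r$ is needed.
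* Smoothness cannot replace analyticity. Let $\mathcal W,\mathcal H$ be compact and positive, and let $\mathbf L$ be any invertible matrix. Put $F'(z)=F(z+\chi(z)(\mathbf L-\mathbf I)z)$, where $\chi$ is smooth, compactly supported and equal to one on a large ball. Then (A) and (B) still hold, and $x'=\mathbf L^{-1}x$, $y'=\mathbf L^{-1}y$ reproduce the data.

## 5. Matrix Sizes

Finitely many entries cannot determine an arbitrary analytic law. For finite matrices we therefore let the competing law range over a family.

**Definition 5.** An *analytic family* consists of mixing laws $\Phi^\alpha$ of order $r$, where $\alpha$ ranges over a connected open set $\mathcal T\subset\mathbb R^D$, such that $\Phi^\alpha(\theta)$ is jointly analytic in $(\alpha,\theta)$ for $\theta$ in each open face. A known law is the case $D=0$.

**Theorem 3.** *Let $\Phi$ be a normalized mixing law of order $r$, let $(\Phi^\alpha)$ be an analytic family, and let*

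$$n,m\ge n_0:=2r^2+3r+D+1.$$

*For almost every positive $(\mathbf W,\mathbf H)$, every nonnegative solution of $\Phi^\alpha[\mathbf W',\mathbf H']=\Phi[\mathbf W,\mathbf H]$, with any $\alpha\in\mathcal T$, is a recalibration of $(\Phi,\mathbf{WQ},\mathbf Q^{-1}\mathbf H)$ for a block diagonal $\mathbf Q$. If no two sources of $\Phi$ add, it is a recalibration of $(\Phi,\mathbf W,\mathbf H)$.*

The proof is in the Appendix. It combines Lemma 5 with a dimension count of the kind used by Sontag [16]. The conclusion is global, since the second solution need not be near the first.

## 6. Perturbation Analysis

Let the observation be $\mathbf V=\Phi^\alpha[\mathbf W,\mathbf H]+\mathbf N$. We measure the error of an estimate by

$$J=\inf\Big(\frac{\|\mathbf W-\widetilde{\mathbf W}\|_F}{\sqrt n}+\frac{\|\mathbf H-\widetilde{\mathbf H}\|_F}{\sqrt m}\Big),$$

where $(\widetilde{\mathbf W},\widetilde{\mathbf H})$ runs through the recalibrations of the estimate. Let $\|\mathbf N\|_2$ be the largest spectral norm among the $d$ component matrices of $\mathbf N$.

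Fix an analytic family, a closed ball $\mathcal T_0\subset\mathcal T$ and a compact box $\mathcal K\subset\mathbb R_{++}^r$. An estimate is *admissible* if its parameter is in $\mathcal T_0$ and its rows and columns are in $\mathcal K$. Let the rows of $\mathbf W$ and the columns of $\mathbf H$ be independent samples from two fixed densities supported in $\mathcal K$.

**Theorem 4.** *There is a null set of parameters, empty if $D=0$, with the following property. Suppose that $\alpha\in\mathcal T_0$ lies outside it and that no two sources of $\Phi^\alpha$ add. Then there is a constant $C$ such that, with probability tending to one as $n,m\to\infty$,*

$$J\le C\,\frac{\|\mathbf N\|_2}{\sqrt{nm}}\tag{11}$$

*for every $\mathbf N$ and every admissible estimate with $\|\mathbf V-\Phi^{\alpha'}[\mathbf W',\mathbf H']\|_F\le\|\mathbf N\|_F$. This includes all least squares estimates over the admissible set.*

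The proof is in the Appendix. The constant depends on the family, $\alpha$, $\mathcal T_0$, $\mathcal K$ and the densities. It does not depend on $n$, $m$ or $\mathbf N$, and the noise need not be small.

## 7. Probability and Uniqueness

If the sources combine at random, the law can be taken to be an expectation. A single data matrix is then enough for consistent estimation.

**Theorem 5.** *Make the assumptions of Theorem 4. Suppose that, given the factors, the $V_{ij}\in\mathbb R^d$ are independent, with means $\Phi^\alpha(w^i\circ h^j)$ and uniformly bounded fourth moments. Then admissible least squares estimates satisfy*

$$J=O_P(n^{-1/2}+m^{-1/2}).$$

*Proof.* For a matrix with independent centered entries, Latała's inequality [17] states that

$$\mathbb E\|\mathbf N\|_2\le C\Big[\max_i\Big(\sum_j\mathbb EN_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EN_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EN_{ij}^4\Big)^{1/4}\Big].$$

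Apply it to each component, conditionally on the factors. The right side is $O(\sqrt n+\sqrt m)$. Markov's inequality and (11) finish the proof. □

**Example 3 (random phases).** Let a spectral coefficient be $X=\sum_k\sqrt{\theta_k}Z_k$. The $Z_k$ are independent and circularly symmetric, with $\mathbb E|Z_k|^2=1$ and $\mathbb E|Z_k|^4=\kappa$. Then

$$\Phi(\theta)=\mathbb E\big(|X|^2,|X|^4\big)=\Big(\sum_k\theta_k,\ \ 2\Big(\sum_k\theta_k\Big)^2+(\kappa-2)\sum_k\theta_k^2\Big).$$

The first component forces $p=q=c=1$ in (3). The second then shows that sources add only when $\kappa=2$. This is the value in the Gaussian model behind Itakura–Saito NMF [18].

Sources with fixed amplitudes and independent uniform phases have $\kappa=1$. For them, Theorem 5 shows that one magnitude spectrogram consistently determines strictly positive factors. The NMF of the expected power spectrogram is not unique for such factors.

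**Example 4 (fluctuating sources).** Let $X=\sum_k\theta_kZ_k$, where the $Z_k\ge0$ are i.i.d. and not almost surely zero. No moments are assumed. With $\ell(t)=-\log\mathbb Ee^{-tZ_1}$, the function

$$\Phi(\theta)=\mathbb E(1-e^{-X})=1-e^{-\sum_k\ell(\theta_k)}$$

is a mixing law. By (3), two sources add exactly when $\ell(t)=ct^p$. This means that $Z_1$ is constant or one-sided strictly stable.

For every other fluctuation, and non-null $\mathcal W,\mathcal H$, Theorem 2 shows that the distributions of the entries determine the factors up to recalibration. The distribution of $Z_1$ need not be known.

## 8. Discussion

Corollary 1 locates the classical uniqueness theory inside the larger model (1). Conditions on zeros and scattering are needed within blocks of sources that add, and nowhere else. It also shows that modelling a departure from additivity can supply information that is lost when the departure is treated as noise.

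The results have limits.

* The law must be the same in every entry and analytic. This excludes the exact maximum.
* Factors confined to a null set, such as binary factors, are not covered.
* We do not claim that $n_0$ is optimal. For a known scalar law, counting parameters suggests that order $r$ may suffice.
* The constant in (11) is not explicit, and it should be expected to grow as the law approaches an additive one.
* Theorems 4 and 5 concern estimates that fit at least as well as the true model. We give no efficient algorithm for finding them.

## 9. Conclusion

For the mixing laws of Definition 1, and for factors ranging over non-null sets, we have described all factorizations of order at most $r$ that give the same data. Up to recalibration, the linear ambiguity of NMF is the only one, and it occurs only among sources that add. The description carries over to generic finite matrices within analytic families. When no sources add, it also gives stable recovery of positive factors under the assumptions of Section 6.

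## Appendix

*Proof of Lemma 2.* (a) Let $\mathcal Z$ be the zero set. We prove the claim for $\mathcal Z\cap\mathcal M$, for every connected analytic submanifold $\mathcal M$, by induction on $\dim\mathcal M$. Dimension zero is trivial. Countably many connected charts cover $\mathcal M$, so we may work in one of them.

The zeros of an analytic $f\not\equiv0$ are covered by the countably many hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$, where $\beta$ is a multi-index. If a defining function of $\mathcal Z$ is not identically zero on the chart, apply the induction hypothesis to the components of its hypersurfaces.

Otherwise the chart lies in $\mathcal Z$. For each coordinate projection, choose a largest Jacobian minor that is not identically zero, and let $f$ be the product of these minors. The set $\{f\ne0\}$ is regular, and induction handles $\{f=0\}$.

(b) The level set is a manifold by the constant rank theorem. If $t$ is the fixed coordinate, the rank of a coordinate set $I$ on the level set is $\operatorname{rank}(I\cup\{t\})-\operatorname{rank}(\{t\})$, which is constant. Independent linear forms, restricted to the kernel of one form, satisfy at most one linear relation up to scale. Deleting a form that occurs in this relation restores independence. □

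*Proof of Lemma 3.* Let $f_k(t)=\Phi_1(e^t\mathbf e^k)$, which is strictly increasing for $t<\log\varepsilon$. Let

$$\mathcal D_k=\{g: g_k=0,\ g_l<0\text{ for }l\ne k\}.$$

For $g\in\mathcal D_k$, continuity of $\Phi$ gives $F_1(z+sg)\to f_k(z_k)$ as $s\to\infty$, locally uniformly in $z$.

*Claim.* Let $g\in\mathcal D_k$. Suppose that smooth complex vector fields $v^s$ converge to $v$ in $C^1$ on compact sets along a sequence $s\to\infty$, and that $v^s(z)\cdot\nabla F_1(z+sg)\equiv0$. Then $v_k=0$ on $\{z_k<\log\varepsilon\}$.

To see this, take a test function $\chi$ supported in that half-space. Integration by parts gives $\int F_1(z+sg)\operatorname{div}(\chi v^s)\,dz=0$. In the limit,

$$0=\int f_k(z_k)\operatorname{div}(\chi v)\,dz=-\int\chi v_k\,d\nu.$$

Here $\nu$ is the product of the Stieltjes measure $df_k$ and Lebesgue measure in the other variables. It is positive on every nonempty open subset of the half-space. Since $v_k$ is continuous, the claim follows.

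(a) Apply the claim to a constant field, for each $k$. The spanning statement follows because $a\cdot\nabla F_1$ has a null zero set when $a\ne0$.

(b) Taking real and imaginary parts, we may assume that $\mathbf M$ and $c$ are real. The flow $z\mapsto e^{t\mathbf M}z+c(t)$ of the field preserves $F$. By (2), $e^{t\mathbf M}$ preserves the negative orthant, so it is nonnegative for all real $t$. Differentiating at $t=0$ shows that $\mathbf M$ is diagonal.

Now let $z_l\to-\infty$ for all $l\ne k$. This gives $f_k(e^{tM_{kk}}z_k+c_k(t))=f_k(z_k)$. By strict monotonicity, the flow fixes each $z_k<\log\varepsilon$ for small $t$. Hence $M_{kk}=c_k=0$.

(c) By (a), both $a$ and $b$ are nonzero. Put $\rho=\operatorname{Re}\lambda$. Take $k$ with $(a_k,b_k)\neq0$, and $g\in\mathcal D_k$. Replacing $z$ by $z+sg$ in (4) gives

$$\big(e^{s\lambda\cdot g}e^{\lambda\cdot z}a-b\big)\cdot\nabla F_1(z+sg)=0.$$

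There are three cases.

* If $\rho\cdot g<0$, the claim gives $b_k=0$.
* If $\rho\cdot g>0$, divide by $e^{s\lambda\cdot g}$. The claim gives $a_k=0$.
* If $\rho\cdot g=0$, let $s\to\infty$ through values with $e^{s\lambda\cdot g}=1$. The claim gives $e^{\lambda\cdot z}a_k=b_k$ on an open set. Since $\lambda\neq0$, this forces $a_k=b_k=0$, a contradiction.

So $\rho\cdot g$ has a constant nonzero sign on the convex set $\mathcal D_k$.

Take any $i$ with $a_i\ne0$. The sign on $\mathcal D_i$ is negative. Hence $b_i=0$, and the $\rho_l$ with $l\ne i$ are nonnegative and not all zero. Likewise, for any $j$ with $b_j\ne0$, the $\rho_l$ with $l\ne j$ are nonpositive and not all zero.

It follows that $i\ne j$ and $\rho=q\mathbf e^j-p\mathbf e^i$ with $p,q>0$. The vector $\rho$ determines $i$ and $j$, so $a=a_i\mathbf e^i$ and $b=b_j\mathbf e^j$.

Finally, $(a_i/b_j)e^{\lambda\cdot z}=\partial_jF_1/\partial_iF_1$ is real on a dense open set. So $\lambda$ and $a_i/b_j$ are real. By (A), the quotient is nonnegative when all $z_k<\log\varepsilon$. Thus $a_i/b_j>0$. □

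*Proof of Theorem 3.* Fix one of the finitely many zero patterns of $(\mathbf W',\mathbf H')$. The solutions $(\mathbf W,\mathbf H,\mathbf W',\mathbf H',\alpha)$ with that pattern form a common zero set of analytic functions. Decompose it by Lemma 2(a). Discard the null set of pairs $(\mathbf W,\mathbf H)$ that come from manifolds on which $(\mathbf W,\mathbf H)$ is not free.

Call the first $r$ rows and the first $r$ columns *anchors*. Also discard the pairs for which the vectors $\nabla F_1(x^i+y^l)$, $l\le r$, are dependent for some $i$, or for which the corresponding condition holds for some column. By Lemma 3(a), these pairs form a null set.

Let $P$ be a solution over a remaining pair. It lies on a regular manifold on which $(\mathbf W,\mathbf H)$ is free. Fix the true anchors at their values at $P$. Then fix the primed anchors and $\alpha$, which are at most $2r^2+D$ further coordinates.

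By Lemma 2(b), we obtain a regular manifold $\mathcal M$ through $P$. On it, the true values of at least

$$n_0-r-(2r^2+D)=2r+1$$

rows and of at least $2r+1$ columns are jointly free. Call these rows and columns free.

Define $\Gamma$ and $\Gamma'$ from the anchor columns, as in the proof of Theorem 2. These maps do not vary on $\mathcal M$. For a free row $i$, we have $w^i=\Gamma^{-1}(\Gamma'(w'^i))$ on $\mathcal M$ near $P$, where $\Gamma^{-1}$ is a local inverse.

Since $w^i$ is free, $\Gamma^{-1}\Gamma'$ has rank $r$ at $w'^i$, as a map on the open face containing $w'^i$. So that face is $\mathbb R_{++}^r$, and $w'^i=\varphi_i(w^i)$ near $P$ for a local analytic diffeomorphism $\varphi_i$. In the same way, $h'^j=\psi_j(h^j)$ for each free column $j$.

For free $i$ and $j$, the pair $(w^i,h^j)$ fills an open set. Hence $\varphi_i$ and $\psi_j$ satisfy the hypothesis of Lemma 5. Apply that lemma to one such pair and recalibrate. Lemma 6 then gives $\varphi_i(w)=\mathbf Q^Tw$ and $\psi_j(h)=\mathbf Q^{-1}h$ for all free $i,j$, with the same $\mathbf Q$.

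Now take any other row $i$, and also fix $w^i$ and $w'^i$ at their values at $P$. These are at most $2r$ coordinates, so one of the $2r+1$ free columns stays free. Its value $h^j$ fills an open set, while $h'^j=\mathbf Q^{-1}h^j$. Lemma 6 gives $w'^i=\mathbf Q^Tw^i$. The other columns are treated in the same way. □

*Proof of Theorem 4.* We use logarithmic coordinates and write $F=F^\alpha$. The letter $C$ denotes constants that do not depend on $n$, $m$, the noise or the estimate.

*Step 1: small submatrices.* For a point $P=(X,Y,\alpha)$ with $n_0$ rows and $n_0$ columns, put

$$\Psi(P)=\big(F^\alpha(x^i+y^j)\big)_{i,j\le n_0}.$$

Let $\varrho$ be the maximal rank of $\Psi$. Apply Lemma 2(a) to the graph of $\Psi$ over the points of smaller rank. This shows that their image is a countable union of manifolds of dimension less than $\varrho$. The preimage of this union is null, because near almost every point $\Psi$ is a submersion onto a manifold of dimension $\varrho$.

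So, for almost every $P$, the rank is $\varrho$ at every point of the fiber $\mathcal F=\Psi^{-1}(\Psi(P))$. By Fubini's theorem, for $\alpha$ outside a null set this holds for almost every $(X,Y)$. Fix such an $\alpha\in\mathcal T_0$ for which no two sources add.

Let $\mathcal P$ be the compact set of admissible points, and let $\mathcal P^+$ be a compact convex neighborhood of it in the domain of $\Psi$. Let $P\in\mathcal P$ be as above. There is a constant $C_0$ such that every $P'\in\mathcal P$ has a point $P''\in\mathcal F\cap\mathcal P^+$ with

$$|P'-P''|\le C_0|\Psi(P')-\Psi(P)|.\tag{A.1}$$

Near the compact set $\mathcal F\cap\mathcal P$, this follows from the constant rank theorem. On the rest of $\mathcal P$, the residual is bounded below and we take $P''=P$.

By Theorem 3, for almost every $(X,Y)$ each such $P''$ is a recalibration of $P$. That is,

$$x''^i=\mathbf Lx^i+a,\qquad y''^j=\mathbf Ly^j+b,\qquad F^{\alpha''}(\mathbf Lz+a+b)=F(z),\tag{A.2}$$

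with $\mathbf L$ a scaled permutation.

We may assume that $x^1-x^2$ has no zero entry. Then $x''^1-x''^2=\mathbf L(x^1-x^2)$ has no zero entry anywhere on the compact set $\mathcal F\cap\mathcal P^+$. Hence $\mathbf L$, $\mathbf L^{-1}$, $a$ and $b$ are bounded there. Enlarge $C_0$ to bound them too.

Next, the map

$$x\mapsto\big(F(x+y^j)\big)_{j\le n_0}\tag{A.3}$$

is an injective immersion for almost every $Y$. To prove injectivity, apply Lemma 2 to the triples $(x,\tilde x,Y)$ with $x\ne\tilde x$ and equal images. If $Y$ were free on one of the manifolds, some $y^j$ would stay free after fixing $x$ and $\tilde x$, since $n_0>2r$. This contradicts Lemma 6 with $\mathbf Q=\mathbf I$.

For the immersion property, replace $\tilde x$ by a nonzero kernel vector and use Lemma 3(a). Thus (A.3) is bi-Lipschitz on compact sets. So is the corresponding map for columns.

Call $(X,Y)$ *good* if both of the following hold.

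* Statements (A.1) and (A.2) hold with the bound $C_0$.
* Both maps of type (A.3) are $C_1$-bi-Lipschitz on a fixed ball that contains $\log\mathcal K$ and all sets $\mathbf L^{-1}(\log\mathcal K-a)$ with $\|\mathbf L^{-1}\|,|a|\le C_0$.

These are closed conditions. Choose $C_0$, and then $C_1$, so large that a random $(X,Y)$ is good with probability $\tau>0$.

Consider the fraction of index tuples $(i_1,\dots,i_{n_0},j_1,\dots,j_{n_0})$ that select a good configuration from $(\mathbf W,\mathbf H)$. Its mean tends to $\tau$. Its variance is $O(1/n+1/m)$, because disjoint tuples are independent. So it is at least $\tau/2$ with probability tending to one. The rest of the proof is deterministic on this event.

*Step 2: from the fit to the factors.* For an admissible estimate, put

$$\Delta_{ij}=F^{\alpha'}(x'^i+y'^j)-F(x^i+y^j),\qquad\delta=\frac{\|\Delta\|_F}{\sqrt{nm}}.$$

The average over all index tuples of

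$$\sum_{s,t}|\Delta_{i_sj_t}|^2+\frac1n\sum_{i,t}|\Delta_{ij_t}|^2+\frac1m\sum_{s,j}|\Delta_{i_sj}|^2$$

is $(n_0^2+2n_0)\delta^2$. So this quantity is at most $C\delta^2$ for some good tuple.

Apply (A.1) and (A.2) to that tuple. For all $i$ and $j$, define

$$\tilde x^i=\mathbf L^{-1}(x'^i-a),\qquad\tilde y^j=\mathbf L^{-1}(y'^j-b).$$

Then $|\alpha'-\alpha''|\le C\delta$ and $|\tilde y^{j_t}-y^{j_t}|\le C\delta$. Moreover,

$$\Delta_{ij}=(F^{\alpha'}-F^{\alpha''})(x'^i+y'^j)+\big[F(\tilde x^i+\tilde y^j)-F(x^i+y^j)\big].\tag{A.4}$$

It follows that

$$|F(\tilde x^i+y^{j_t})-F(x^i+y^{j_t})|\le|\Delta_{ij_t}|+C\delta.$$

The bi-Lipschitz property of (A.3), and the same argument for columns, give

$$\frac1n\sum_i|\tilde x^i-x^i|^2+\frac1m\sum_j|\tilde y^j-y^j|^2\le C\delta^2.\tag{A.5}$$

All these points lie in a fixed ball, where the exponential is Lipschitz. Hence $J\le C\delta$.

*Step 3: from the noise to the fit.* All arguments in (A.4) lie in a fixed ball. Multiply the laws by a smooth cutoff equal to one on that ball, and expand them in Fourier series $\sum_\omega c_\omega(\alpha)e^{\mathrm i\omega\cdot z}$ on a larger cube. Smoothness gives

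$$\sum_\omega|\omega||c_\omega(\alpha)|\le C,\qquad\sum_\omega|c_\omega(\alpha')-c_\omega(\alpha'')|\le C|\alpha'-\alpha''|.$$

Each matrix $(e^{\mathrm i\omega\cdot(x^i+y^j)})_{ij}$ has rank one and nuclear norm $\sqrt{nm}$. By (A.5), replacing $x,y$ by $\tilde x,\tilde y$ changes it by at most $C|\omega|\sqrt{nm}\,\delta$ in nuclear norm. By (A.4), every component of $\Delta$ therefore has nuclear norm at most $C\sqrt{nm}\,\delta=C\|\Delta\|_F$.

Finally, the assumption $\|\mathbf N-\Delta\|_F\le\|\mathbf N\|_F$ gives

$$\|\Delta\|_F^2\le2\langle\mathbf N,\Delta\rangle\le C\|\mathbf N\|_2\|\Delta\|_F.$$

Thus $\delta\le C\|\mathbf N\|_2/\sqrt{nm}$, and (11) follows from Step 2. □
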